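\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\tP}{\widetilde\Psi}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Learning L\'evy bandits from Poissonian observations]
{Learning the Gittins index of a L\'evy bandit from Poissonian observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the estimation of the continuous-time Gittins index of a L\'evy arm from $n$ observations taken at recorded times and at a fixed rate. For linear and concave exponential rewards, the index is determined by the mean or by one value of the Laplace transform of the Wiener--Hopf factor. We find the exact minimax rate, in probability, for these quantities over all L\'evy processes whose mean and variance are bounded by one. It is $(\log n)^{-1/2}$ for equally spaced times, $n^{-1/(2k)}$ for Erlang spacings with $k\geq2$ phases, and $n^{-1/2}\log\log n$ for Poisson times. In the Poisson case, a second estimator gives the index for all strictly increasing $1$-Lipschitz rewards at once, with expected uniform error $O(n^{-1/2}\log n)$.

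\medskip
\noindent AMS 2020 Subject Classifications: 60G51, 62M05, 62C20, 93E20\\
\textbf{Keywords:} Gittins index, L\'evy processes, Wiener--Hopf factorization, Poissonian observations, minimax rates
\end{abstract}

\maketitle

\section{Introduction}

The Gittins index reduces the allocation of effort among independent arms to a separate computation for each arm. For a L\'evy arm with an increasing reward, Kaspi and Mandelbaum \cite{KM} showed that the index is an average of the reward against the law of the supremum at an exponential time. This law, the Wiener--Hopf factor, also governs first passage times and many other control problems; see \cite{K}.

P\'erez and Yamazaki \cite{PY} restricted decisions to Poisson times. For spectrally one-sided arms, they computed the index and recovered that of \cite{KM} as the Poisson rate tends to infinity. They also proposed Erlang spacings, as in Carr's randomization \cite{Carr}, as a bridge to equally spaced times. Noba, P\'erez, Yamazaki and Zhang \cite{NPYZ} have since treated general L\'evy arms and renewal times, including optimality of the index policy and rates of convergence. In all these works the law of the arm is known.

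Here the law is unknown, and we ask how much a record taken at a \emph{fixed} rate reveals about the \emph{continuous-time} index. The difficulty is that the supremum depends on fluctuations between observations, at every small scale. Assuming only bounds on the mean and variance, we obtain the following minimax rates for linear and concave exponential rewards.
\begin{center}
\begin{tabular}{l|ccc}
observation times & equally spaced & Erlang, $k\geq2$ phases & Poisson\\ \hline
minimax rate & $(\log n)^{-1/2}$ & $n^{-1/(2k)}$ & $n^{-1/2}\log\log n$
\end{tabular}
\end{center}
Thus accuracy $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-2}))$ equally spaced observations in the worst case, but only about $\varepsilon^{-2}$ Poissonian ones, even when the mean spacings agree. The iterated logarithm cannot be removed. It comes from processes that have a Brownian part and a few jumps at each of many scales.

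Earlier statistical work on fluctuation theory includes the estimation of ladder height functionals from a continuous record \cite{CST} and of scale functions from high-frequency data \cite{IS}. For equally spaced data, Neumann and Rei\ss\ \cite{NR} showed that a Gaussian part leads to logarithmic rates for the L\'evy measure. The benefit of random sampling is an old idea \cite{SS,DG}. It appears for L\'evy processes in \cite{Bel,Kap,RBM}, where the targets are the jump density or the exponent. To our knowledge, minimax rates for the Wiener--Hopf factor have not been obtained for any of the three schemes. Our main work is the Poisson rate, in both directions. We borrow one-step correction with sample splitting \cite{Bic}, the use of short increments to detect jumps \cite{Man}, It\^o's chaos expansion \cite{Ito}, and, for the other two lower bounds, high-frequency perturbations as in \cite{NR,JR}.

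Section \ref{s:pre} reviews L\'evy bandits, and Section \ref{s:model} states the results. The upper bounds are proved in Sections \ref{s:erl} and \ref{s:poi}, and the lower bounds in Section \ref{s:low}. Section \ref{s:gen} treats general rewards and the estimated index policy. Section \ref{s:con} lists some remaining questions.

\section{Preliminaries}\label{s:pre}

\subsection{L\'evy processes}
Let $\LL$ be the class of real L\'evy processes $X$ with $X(0)=0$, $|\E X(1)|\leq1$ and $\operatorname{Var}X(1)\leq1$. Write $\E e^{\ii uX(t)}=e^{-t\Psi(u)}$. In Kolmogorov's form,
\begin{equation}\label{kol}
\Psi(u)=-\ii\beta u+\int_\R\frac{1-e^{\ii ux}+\ii ux}{x^2}\,M(\diff x),
\end{equation}
where $\beta=\E X(1)$, $M(\R)=\operatorname{Var}X(1)$, and the integrand is $u^2/2$ at $x=0$. The Gaussian variance is $M(\{0\})$ and the L\'evy measure is $x^{-2}M(\diff x)$. For $X\in\LL$,
\begin{equation}\label{basic}
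0\leq\re\Psi(u)\leq u^2/2,\qquad |\Psi(u)|\leq|u|+u^2,\qquad \E X(t)^2\leq t+t^2 .
\end{equation}

\subsection{L\'evy bandits}\label{s:bandit}
Fix a discount rate $q>0$. In Problem 1 of \cite{PY}, one of $J$ independent L\'evy arms is selected at time zero and at each arrival of a Poisson process of rate $\alpha$. Selecting arm $j$ in state $x$ pays $r^j(x)$, and only that arm moves until the next arrival. We call $q/(q+\alpha)$ times the expected total discounted payoff the \emph{normalized reward}.

For $0<\alpha\leq\infty$, let
\begin{equation}\label{nu}
\nu_\alpha(\diff x):=\int_0^\infty\frac{e^{-qt}(1-e^{-\alpha t})}{t}\,\p(X(t)\in\diff x)\,\diff t,\qquad x>0,
\end{equation}
and let $\mu_\alpha$ be the law of the sum of the points of a Poisson random measure with intensity $\nu_\alpha$. For a strictly increasing Lipschitz reward $r$, the Gittins index is
\begin{equation}\label{index}
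\Gamma_\alpha(x)=\int_{[0,\infty)}r(x+y)\,\mu_\alpha(\diff y),
\end{equation}
and selecting an arm of highest index is optimal. For $\alpha<\infty$, see \cite[Theorem 2.1, Section 3 and (4.2)]{NPYZ}. The case $\alpha=\infty$ is the continuous-time model of \cite{KM}. There, $\mu_\infty$ is the law of the supremum of $X$ up to an independent exponential time of rate $q$ \cite[Theorem 6.15]{K}.

Put $r_0(x):=x$ and $r_\theta(x):=(1-e^{-\theta x})/\theta$ for $\theta>0$. If $r=r_\theta$ on $[x,\infty)$, then $\Gamma_\infty(x)=r_\theta(x+m_\theta)$, where
\[
m_0:=\int y\,\mu_\infty(\diff y),\qquad
m_\theta:=-\frac1\theta\log\int e^{-\theta y}\mu_\infty(\diff y),\quad\theta>0 .
\]

\subsection{A Fourier representation}
Fix $\theta\geq0$. Below, $c$ and $C$ are positive constants that may depend on $q$, $\theta$ and the observation scheme, but not on $X\in\LL$ or $n$. Set
\[
G(u):=\log\Big(1+\frac{\Psi(u)}q\Big),\qquad
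w(u):=\frac1{\pi u(u-\ii\theta)}=\frac{1+\ii\theta/u}{\pi(u^2+\theta^2)} .
\]
Note that $|w(u)|\leq u^{-2}$. The following is a form of the Baxter--Donsker formula \cite{BD}.

\begin{lemma}\label{l:BD}
We have
\[
m_\theta=\frac{\beta}{2q}1_{\{\theta=0\}}+\int_0^\infty\re[w(u)G(u)]\,\diff u,
\]
and the integrand is bounded in modulus by $C$ on $(0,1]$.
\end{lemma}

\begin{proof}
By \eqref{nu} and Frullani's integral,
\[
m_\theta=\int_0^\infty\frac{e^{-qt}}t\,\E\, r_\theta(X(t)^+)\,\diff t,\qquad
G(u)=\int_0^\infty\frac{e^{-qt}}t\,\E[1-e^{\ii uX(t)}]\,\diff t .
\]
The integral $\int_0^\infty\re[w(u)(1-e^{\ii ux})]\diff u$ equals $r_\theta(x^+)$ if $\theta>0$, and $x^+-x/2$ if $\theta=0$. The integral of the absolute value is at most $|x|$, so Fubini's theorem applies by \eqref{basic}. For $u\leq1$ we have $|G(u)|\leq Cu$ and $0\leq\re G(u)\leq Cu^2$. These give the last claim for $\theta>0$ and $\theta=0$, respectively.
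\end{proof}

\section{Observation models}\label{s:model}

Let $0=T_0<T_1<\cdots$ be renewal times independent of $X$. The data are the i.i.d.\ pairs
\[
(\Delta_l,\xi_l):=(T_l-T_{l-1},\,X(T_l)-X(T_{l-1})),\qquad 1\leq l\leq n .
\]
The law of the spacing $\Delta$ is known and does not change with $n$. Define the minimax error
\[
\RR_n:=\inf\Big\{\varepsilon>0:\ \text{some estimator $\widehat m$ has }\sup_{X\in\LL}\p(|\widehat m-m_\theta|>\varepsilon)\leq\tfrac14\Big\}.
\]

\begin{theorem}\label{t:main}
Fix $q,\lambda,h>0$ and $\theta\geq0$. As $n\to\infty$:
\begin{enumerate}
\item If $\Delta\equiv h$, then $\RR_n\asymp(\log n)^{-1/2}$.
\item If $\Delta$ is Erlang with $k\geq2$ phases of rate $\lambda$, then $\RR_n\asymp n^{-1/(2k)}$.
\item If $\Delta$ is exponential with rate $\lambda$, then $\RR_n\asymp n^{-1/2}\log\log n$.
\end{enumerate}
\end{theorem}

At the price of a logarithm, Poissonian data give the index for all Lipschitz rewards together.

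\begin{theorem}\label{t:gen}
Let $\Delta$ be exponential with rate $\lambda$, and let $n\geq2$. For each $0<\alpha\leq\infty$ there is an estimator $\widehat\mu_\alpha$ of $\mu_\alpha$ with the following properties. Here $\widehat\Gamma_\alpha$ is \eqref{index} with $\widehat\mu_\alpha$ in place of $\mu_\alpha$, and $C$ depends only on $q$ and $\lambda$.
\begin{enumerate}
\item For every $X\in\LL$, with $r$ ranging over the strictly increasing $1$-Lipschitz functions,
\[
\E\sup_{r}\sup_{x\in\R}|\widehat\Gamma_\alpha(x)-\Gamma_\alpha(x)|\leq Cn^{-1/2}\log n .
\]
\item Consider $J$ arms driven by processes in $\LL$, with such rewards and with decision rate $\alpha<\infty$. Suppose each index is estimated beforehand from an independent sample of size $n$. Then the estimated index policy, with ties going to the lowest label, has expected normalized reward within $CJn^{-1/2}\log n$ of the optimum for the known laws.
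\end{enumerate}
\end{theorem}

In the proof of Theorem \ref{t:main}, $n$ is large, $L:=\log n$, and all $O_\p$ bounds are uniform over $\LL$. Our estimators have the form
\[
\widehat m=\frac{1_{\{\theta=0\}}}{2qn\E\Delta}\sum_{l=1}^n\xi_l+\int_{1/n}^\infty\re[w(u)\widehat G(u)]\,\diff u .
\]
By Lemma \ref{l:BD},
\begin{equation}\label{err}
\widehat m-m_\theta=\int_{1/n}^\infty\re\big[w(u)(\widehat G(u)-G(u))\big]\diff u+O_\p(n^{-1/2}).
\end{equation}

\section{Equally spaced and Erlang observations}\label{s:erl}

\subsection{Equally spaced observations}

\begin{proposition}\label{p:per}
If $\Delta\equiv h$, then $\RR_n\leq CL^{-1/2}$.
\end{proposition}

\begin{proof}
Let $\widehat\phi$ be the empirical version of $\phi:=e^{-h\Psi}$, and let $u_0:=L\wedge\inf\{u>0:|\widehat\phi(u)|\leq n^{-1/4}\}$. For $u\leq u_0$, obtain $\widehat G$ by replacing $\Psi$ with $-h^{-1}\log\widehat\phi$, using the continuous logarithm. For $u>u_0$, put $\widehat G(u):=\log L$.

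Since $\E|\widehat\phi'-\phi'|\leq Cn^{-1/2}$, we have $\E\sup_{[0,u]}|\widehat\phi-\phi|\leq Cun^{-1/2}$. We may therefore work on the event $\sup_{[0,L]}|\widehat\phi-\phi|\leq n^{-1/4}/2$. On it, $|\widehat G-G|\leq Cn^{1/4}|\widehat\phi-\phi|$ on $[0,u_0]$, so this range contributes $O_\p(n^{-1/4}L)$ to \eqref{err}. If $u_0=L$, the rest is at most $C\log L/L$.

Otherwise $\re\Psi(u_0)\geq cL$, and hence $u_0\geq c\sqrt L$. With $\psi:=(\re\Psi)^{1/2}$,
\begin{equation}\label{tail}
|G(u)-\log L|\leq C+\log^+(u^2/L)+2\log^+(\psi(u_0)/\psi(u)),\qquad u>u_0 .
\end{equation}
The first two terms contribute at most $CL^{-1/2}$.

The function $\psi$ is even, continuous and subadditive. For $0<y<1$, let $S_y:=\{u\geq0:\psi(u)\leq y\psi(u_0)\}$. Choose $v_l\in[0,u_0]$ with $\psi(v_l)=3ly\psi(u_0)$ for the integers $0\leq l\leq1/(3y)$. The sets $S_y+v_l$ are disjoint, so $S_y\cap[0,R]$ has measure at most $6yR$ whenever $R\geq u_0$. Integrating against $\diff y/y$ gives $\int_0^R\log^+(\psi(u_0)/\psi(u))\diff u\leq6R$. Summing over dyadic intervals, the last term of \eqref{tail} contributes at most $C/u_0$.
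\end{proof}

\subsection{Erlang observations}\label{s:pilot}
Let $\Delta$ be Erlang with $k\geq1$ phases of rate $\lambda$, and put $U:=n^{1/(2k)}$. For $p\geq\lambda$, define
\[
\rho_p(z):=\Big(\frac p{p+z}\Big)^k,\qquad
\widehat\rho_p(u):=1-\frac{(p/\lambda)^k}{n}\sum_{l=1}^ne^{-(p-\lambda)\Delta_l}(1-e^{\ii u\xi_l}).
\]
The weight $(p/\lambda)^ke^{-(p-\lambda)\Delta}$ is the likelihood ratio that changes the rate from $\lambda$ to $p$, and it is at most $(p/\lambda)^k$. Hence
\begin{equation}\label{rhovar}
\E\widehat\rho_p(u)=\rho_p(\Psi(u)),\qquad \operatorname{Var}\widehat\rho_p(u)\leq Cp^k(1\wedge u^2)/n .
\end{equation}
For $u\geq0$, let $\mathcal P_u$ be the set of $p\in\{\lambda,2\lambda,4\lambda,\dots\}$ with $p\leq C_1(1+(u\wedge U)^2)$, where $C_1$ is a large constant. Let $\tP(u)$ be a measurable minimizer of
\[
\sum_{p\in\mathcal P_u}|\widehat\rho_p(u)-\rho_p(z)|^2\quad\text{over}\quad\{z:\re z\geq0,\ |z|\leq u+u^2\}.
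\]
Put $\tP(-u):=\overline{\tP(u)}$, $\widetilde G:=\log(1+\tP/q)$ and $\ell:=|\widetilde G-G|$.

\begin{lemma}\label{l:pilot}
For $0\leq u\leq U$, we have $\E[\ell(u)\wedge\ell(u)^2]\leq C(u^2\vee u^{2k})/n$. For $u>U$, we have $\E\ell(u)\leq C(1+\log(u/U))$.
\end{lemma}

\begin{proof}
Name the two numbers $\Psi(u)$ and $\tP(u)$ as $z$ and $z'$, with $|z'|\leq|z|$. Let $S:=\sum_{p\in\mathcal P_u}|\rho_p(z)-\rho_p(z')|^2$. By minimality and \eqref{rhovar},
\[
\E S\leq4\sum_{p\in\mathcal P_u}\operatorname{Var}\widehat\rho_p(u)\leq C(1\wedge u^2)(1+u\wedge U)^{2k}/n .
\]
For a large constant $A$, we have $|\rho_p(z)|\leq1/4$ when $p\leq|z|/A$, and $|\rho_p(z')-1|\leq1/4$ when $p\geq A|z'|$. Each $p\in\mathcal P_u$ satisfying both conditions adds at least $1/4$ to $S$. Counting these $p$, and using $|q+z|\asymp q+|z|$ on the right half-plane, gives
\begin{equation}\label{count}
\ell(u)\leq C+\log\frac{q+|z|}{q+|z'|}\leq C\big(1+S+\log^+(u/U)\big).
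\end{equation}
This proves the second claim.

If $u\leq U$, then $\mathcal P_u$ contains a $p$ with $A|z|\leq p\leq2(\lambda+A|z|)$. The derivative of $(1+\cdot)^{-k}$ is within $1/2$ of $-k$ on the disc of radius $1/A$. Thus $\sqrt S\geq|z-z'|/(2p)\geq c(\ell(u)\wedge1)$. Together with \eqref{count}, this gives $\ell(u)\wedge\ell(u)^2\leq CS$.
\end{proof}

\begin{proposition}\label{p:erl}
If $k\geq2$, then $\RR_n\leq Cn^{-1/(2k)}$.
\end{proposition}

\begin{proof}
Take $\widehat G=\widetilde G$. Since $\ell\leq(\ell\wedge\ell^2)^{1/2}+\ell\wedge\ell^2$, Lemma \ref{l:pilot} gives
\[
\int_{1/n}^\infty\frac{\E\ell(u)}{u^2}\,\diff u\leq\frac{CL}{\sqrt n}+\frac C{\sqrt n}\int_1^Uu^{k-2}\diff u+\frac CU\leq\frac CU.\qedhere
\]
\end{proof}

\section{Poissonian observations}\label{s:poi}

Now let $k=1$. In the preceding calculation, each of about $L$ dyadic frequency bands contributes $n^{-1/2}$. We improve on this in two ways. On bands where $X$ looks Brownian, we estimate $\re\Psi$ by combining several time scales. On the other bands, a one-step correction suffices.

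\begin{proposition}\label{p:poi}
If $\Delta$ is exponential, then $\RR_n\leq Cn^{-1/2}\log L$.
\end{proposition}

The proof occupies this section. We may assume that there are $2n$ observations. The first $n$ are used to construct $\tP$, and ``conditional'' means given these. Put $K:=\lceil100\log L\rceil$ and $\zeta:=\tP-\Psi$. Since $|\zeta(v)|\leq C(1+v^2)(\ell(v)\wedge1)$, Lemma \ref{l:pilot} gives
\begin{equation}\label{zeta}
\E|\zeta(v)|^2\leq C(1+|v|)^6/n,\qquad v\in\R .
\end{equation}
For $u>\sqrt n$, take $\widehat G=\widetilde G$. By Lemma \ref{l:pilot}, this range contributes $O_\p(n^{-1/2})$ to \eqref{err}.

\subsection{Brownian bands}
Define
\[
V_i:=\int\frac{M(\diff x)}{1+4^ix^2}=4^{-i}\int_0^\infty\re\Psi(2^is)e^{-s}\diff s,\qquad
W_i:=\int\big(1\wedge|2^ix|^{-1}\big)M(\diff x).
\]
Then $V_i\leq1$ is nonincreasing in $i$, and $4^iV_i$ is nondecreasing. Using \eqref{kol}, and splitting the integral $W_j$ at $|x|=2^{K-j}$, we get
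\begin{equation}\label{W}
|\Psi(u)|\leq u+Cu^2W_j\quad(2^j\leq u<2^{j+1}),\qquad W_j\leq2V_{j-K}+2^{-K}.
\end{equation}
Let $\widehat V_i$ be the second expression for $V_i$ with $\tP$ in place of $\Psi$. By \eqref{zeta}, $\E|\widehat V_i-V_i|\leq C2^i/\sqrt n$ for $i\geq0$. Let $I:=\lfloor\log_2\sqrt n\rfloor-C_0K$, where the integer $C_0\geq1$ is fixed in Section \ref{s:lin}. The event
\[
\Omega_n:=\{|\widehat V_i-V_i|\leq L^{-2}\text{ for all }0\leq i\leq I\}
\]
has probability at least $1-CL^22^{-K}$, which tends to one. We work on $\Omega_n$ from now on, and all expectations are restricted to it. If the construction below is undefined, which can happen only off $\Omega_n$, put $\widehat m=0$.

Among the integers $2K\leq j\leq I-K$, let
\begin{align*}
\widehat\GG&:=\{j:\widehat V_{j+K}\geq1/L,\ \widehat V_{j-K}\leq\tfrac32\widehat V_{j+K}\},\\
\GG&:=\{j:V_{j+K}\geq1/(2L),\ V_{j-K}\leq2V_{j+K}\}.
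\end{align*}
Then $\widehat\GG\subset\GG$, and $\GG$ is deterministic. Put $\UU:=\bigcup_{j\in\widehat\GG}[2^j,2^{j+1})$.

If $j$ is in the stated range but not in $\widehat\GG$, then $V_{j-K}\leq3(V_{j-K}-V_{j+K})+2/L$. Only $O(K)$ integers in $[0,\log_2\sqrt n]$ lie outside that range. Telescoping and \eqref{W} therefore give
\begin{equation}\label{bad}
\int_{[1,\sqrt n]\setminus\UU}\frac{q+|\Psi(u)|}{u^3}\,\diff u\leq CK .
\end{equation}
If $j\in\GG$, then $M([-2^{-j},2^{-j}])\geq V_{j+K}-4^{-K}\geq V_j/4$. Since $1-\cos y\geq y^2/3$ for $|y|\leq2$,
\begin{equation}\label{good}
\re\Psi(u)\geq u^2V_j/12\geq2u^2/L^2,\qquad 2^j\leq u<2^{j+1}.
\end{equation}

\subsection{Frequencies outside $\UU$}
For $u\in[1/n,\sqrt n]\setminus\UU$, let $p=p(u):=\lambda+|\tP(u)|$ and
\[
\widehat G(u):=\widetilde G(u)+a(u)\big(\rho_p(\tP(u))-\widehat\rho_p(u)\big),\qquad
a(u):=\frac{(p+\tP(u))^2}{p(q+\tP(u))},
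\]
where $\widehat\rho_p$ is now computed from the last $n$ observations. We have $|a|\leq C$. The conditional mean of the correction is
\[
a\,\big(\rho_p(\tP)-\rho_p(\Psi)\big)=\big(e^{G-\widetilde G}-1\big)\frac{p+\tP}{p+\Psi}.
\]
It is bounded, and it equals $G-\widetilde G+O(\ell^2)$ when $\ell\leq1$. So the conditional bias of $\widehat G$ is at most $C(\ell\wedge\ell^2)$. By Lemma \ref{l:pilot}, it contributes $O_\p(n^{-1/2})$ to \eqref{err}.

The remaining contribution is a centered average of $n$ conditionally i.i.d.\ copies of
\[
\int_{[1/n,\sqrt n]\setminus\UU}\re\Big[w(u)a(u)\frac{p(u)}\lambda e^{-(p(u)-\lambda)\Delta}(1-e^{\ii u\xi})\Big]\diff u .
\]
The part with $u\leq1$ has modulus at most $C|\xi|$. For $\theta>0$ this follows from $|w|\leq C/u$. For $\theta=0$ it follows from $|\im a|\leq Cu$ and $\int_0^\infty(1-\cos u\xi)u^{-2}\diff u=\pi|\xi|/2$. The part over $B:=[1,\sqrt n]\setminus\UU$ has conditional second moment at most
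\[
C\iint_{B^2}\frac{p(u)p(v)}{p(u)+p(v)-\lambda}\frac{\diff u\,\diff v}{u^2v^2}
\leq C\iint_{B^2}\frac{p(u)\wedge p(v)}{u^2v^2}\,\diff u\,\diff v
\leq C\int_B\frac{p(u)}{u^3}\,\diff u .
\]
Here $p\leq C(q+|\Psi|)+Cu^21_{\{\ell>1\}}$ and $\p(\ell(u)>1)\leq Cu^2/n$. By \eqref{bad}, the last integral has expectation at most $CK$. Thus all frequencies outside $\UU$ together contribute $O_\p(\sqrt{K/n})$.

\subsection{A variance bound}
The next lemma shows that a test function which is very small near the origin receives almost no noise from the Gaussian part.

\begin{lemma}\label{l:chaos}
Let $Y$ be a L\'evy process with finite variance, with $\Psi_Y$ and $M_Y$ as in \eqref{kol}. Let $s>0$ satisfy $32Ks\int(1+x^2)^{-1}M_Y(\diff x)\leq1$. Let $g(z)=\int(1-e^{\ii vz})\gamma(\diff v)$, where $\int e^{v^2/(4K)}|\gamma|(\diff v)<\infty$, and suppose that
\begin{equation}\label{g1}
|g(x+\ii y)|\leq e^{Ky^2},\qquad x,y\in\R .
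\end{equation}
Then $\Xi:=\int(1-e^{\ii vY(s)+s\Psi_Y(v)})\gamma(\diff v)$ is centered and $\E|\Xi|^2\leq1$. If also
\begin{equation}\label{g2}
|g(x+\ii y)|\leq e^{Ky^2-K/8},\qquad|x|\leq1/2,\ y\in\R,
\end{equation}
then
\[
\E|\Xi|^2\leq Cs\int\frac{x^2}{(1+x^2)^2}M_Y(\diff x)+C2^{-K/16}.
\]
\end{lemma}

\begin{proof}
The inequality
\begin{equation}\label{elem}
\frac{1-\cos vx}{x^2}\leq\frac{2(1+v^2)}{1+x^2}
\end{equation}
gives $s\re\Psi_Y(v)\leq(1+v^2)/(16K)$. Hence $\Xi$ is well defined and centered. The covariance of its integrands at $v$ and $v'$ is $e^{sQ(v,v')}-1$, where
\[
Q(v,v'):=\Psi_Y(v)+\overline{\Psi_Y(v')}-\Psi_Y(v-v')
=\int\frac{(e^{\ii vx}-1)(e^{-\ii v'x}-1)}{x^2}M_Y(\diff x).
\]
The integral of the modulus is at most $\re\Psi_Y(v)+\re\Psi_Y(v')$, so we may expand the exponential and use Fubini's theorem. With $D_xg:=(g(\cdot+x)-g)/x$ and $D_0g:=g'$, this gives
\begin{equation}\label{chaos}
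\E|\Xi|^2=\sum_{d\geq1}\frac{s^d}{d!}\int|D_{x_1}\cdots D_{x_d}g(0)|^2M_Y(\diff x_1)\cdots M_Y(\diff x_d).
\end{equation}
Cauchy's estimate on circles of radius $\sqrt{d/K}$ gives $\sup_\R|g^{(d)}|^2\leq d!(e^2K)^d$. Bound $D_x$ by a derivative when $|x|\leq1$, and by $2/|x|$ times the supremum otherwise. Then
\begin{equation}\label{D}
\sup_\R|D_{x_1}\cdots D_{x_d}g|^2\leq d!(16K)^d\prod_{l=1}^d(1+x_l^2)^{-1}.
\end{equation}
So the $d$th term of \eqref{chaos} is at most $2^{-d}$, which proves the first bound.

For the second bound, consider first the region $|x_1|>1/(4d)$. Applying \eqref{D} to the other $d-1$ differences bounds the integrand by
\[
\frac4{x_1^2}(d-1)!(16K)^{d-1}\prod_{l\geq2}(1+x_l^2)^{-1},
\qquad\text{where}\quad\frac1{x_1^2}\leq\frac{Cd^4x_1^2}{(1+x_1^2)^2}.
\]
By symmetry, the region where some $|x_l|>1/(4d)$ contributes at most
\[
Cd^42^{-d}s\int x^2(1+x^2)^{-2}M_Y(\diff x)
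\]
to the $d$th term. On the remaining region, $D_{x_1}\cdots D_{x_d}g(0)$ is an average of values of $g^{(d)}$ on $[-1/4,1/4]$. If $d\leq K/16$, the Cauchy circles lie in the strip of \eqref{g2}, and the contribution is at most $e^{-K/4}2^{-d}$. The terms with $d>K/16$ sum to at most $2^{1-K/16}$.
\end{proof}

\subsection{The estimator on $\UU$}
Let
\[
\eta(z):=\sqrt{\frac K{2\pi}}\int_{-1}^1e^{-K(z-s)^2/2}\diff s,\qquad\eta_i(x):=\eta(2^ix).
\]
Fix $j\in\widehat\GG$ and $u\in[2^j,2^{j+1})$. We have the identity
\begin{align*}
1-\cos ux={}&(1-\cos ux)(1-\eta_j)
+\frac{u^2x^2}2\Big(\eta_{j-K}-\sum_{i=j-K+1}^j(\eta_{i-1}-\eta_i)\Big)\\
&+\Big(1-\cos ux-\frac{u^2x^2}2\Big)\Big(\sum_{i=j+1}^{j+K}(\eta_{i-1}-\eta_i)+\eta_{j+K}\Big).
\end{align*}
Give the label $i$ to each term whose cutoff factor is $1-\eta_i$, $\eta_{i-1}-\eta_i$ or $\eta_i$. For $|i-j|\leq K$, let $f_{u,i}$ be the sum of the terms with label $i$. We record two properties of these functions.

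First, there is an absolute constant $C_2$ such that
\begin{equation}\label{scale}
f_{u,i}(x)=C_2\,8^{j-i}2^{-|i-j|}g(2^ix),
\end{equation}
where $g=g_{u,i}$ satisfies \eqref{g1}, and also \eqref{g2} if $|i-j|<K$. To see this, note that
\[
|\eta(x+\ii y)|\leq e^{Ky^2/2}\eta(x),\qquad|1-\eta(x+\ii y)|\leq e^{Ky^2/2}(1-\eta(x)).
\]
Moreover, $(1+x^4)\eta(x)$ is bounded uniformly in $K$, and $1-\eta(x)\leq2e^{-K/8}$ for $|x|\leq1/2$. For $i\leq j$, the factor $4^{j-i}$ in \eqref{scale} comes from $u^2x^2$. For $i>j$, the factor $16^{j-i}$ comes from $|1-\cos z-z^2/2|\leq|z|^4e^{|\im z|}$.

Second, $f_{u,i}(x)=\int(1-e^{\ii vx})\gamma_{u,i}(\diff v)$ for a real symmetric measure $\gamma_{u,i}$ on $\R\setminus\{0\}$ with
\begin{equation}\label{gamma}
\int(1+2^{-i}|v|)^6e_i(v)\,|\gamma_{u,i}|(\diff v)\leq2^{CK},\qquad
e_i(v):=\exp\frac{1+4^{-i}v^2}{4K}.
\end{equation}
Indeed, $f_{u,i}(0)=0$. In the variable $z=2^ix$, the function $f_{u,i}$ is a combination of boundedly many of $e^{\ii bz}$, $e^{\ii bz}\eta(z/a)$ and $z^2\eta(z/a)$, with $|b|\leq2$, $a\in\{1,2\}$ and coefficients at most $2^{CK}$. The Fourier transform of $\eta$ is $2v^{-1}\sin v\,e^{-v^2/(2K)}$, and \eqref{gamma} follows.

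By uniqueness of Fourier transforms, $\sum_i\gamma_{u,i}=(\delta_u+\delta_{-u})/2$. Hence
\[
\re\Psi(u)=\sum_{|i-j|\leq K}\int\Psi\,\diff\gamma_{u,i}.
\]
We estimate the $i$th summand from spacings of length about $t_i$, where
\[
t_i:=\frac1{128K4^i\widehat V_i},\qquad
\omega_i(s):=\frac{1_{\{t_i\leq s<2t_i\}}}{t_is\lambda e^{-\lambda s}} .
\]
Both $\widehat V_i/V_i$ and $V_i/V_j$ lie in $[1/2,2]$. Also $t_i\leq1$, because $i\geq K$. Conditionally, $\omega_i(\Delta)\Delta$ has mean one and $\omega_i(\Delta)^2$ has mean at most $Ct_i^{-3}$.

By \eqref{elem}, $\re\Psi(v)\leq4(4^i+v^2)\widehat V_i$. Let $\tP_i(v)$ be $\tP(v)$ with its real part truncated at this bound. Then $|\tP_i-\Psi|\leq|\zeta|$, and both $|e^{s\tP_i}|$ and $|e^{s\Psi}|$ are at most $e_i$ for $s\leq2t_i$. Define the real numbers
\[
\widehat A_{u,i}:=\int\Big[\tP_i(v)+\frac1n\sum_{l=n+1}^{2n}\omega_i(\Delta_l)\big(1-e^{\ii v\xi_l+\Delta_l\tP_i(v)}\big)\Big]\gamma_{u,i}(\diff v),
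\]
and set $\widehat G(u):=\log(1+\widehat\Psi(u)/q)$, where
\[
\widehat\Psi(u):=\max\Big\{\sum_{|i-j|\leq K}\widehat A_{u,i},\ \frac{u^2}{L^2}\Big\}+\ii\im\tP(u).
\]

\subsection{Linearization}\label{s:lin}
Write $\widehat A_{u,i}-\int\Psi\,\diff\gamma_{u,i}=Z_{u,i}+E_{u,i}$, where
\begin{align*}
Z_{u,i}&:=\frac1n\sum_{l>n}\omega_i(\Delta_l)\int\big(1-e^{\ii v\xi_l+\Delta_l\Psi(v)}\big)\gamma_{u,i}(\diff v),\\
E_{u,i}&:=\int\Big[\tP_i(v)-\Psi(v)-\frac1n\sum_{l>n}\omega_i(\Delta_l)e^{\ii v\xi_l}\big(e^{\Delta_l\tP_i(v)}-e^{\Delta_l\Psi(v)}\big)\Big]\gamma_{u,i}(\diff v).
\end{align*}
Put
\[
b_i:=\int\frac{4^ix^2}{(1+4^ix^2)^2}M(\diff x),\qquad\text{so that}\quad\sum_ib_i\leq C .
\]
Apply Lemma \ref{l:chaos} to $Y=2^iX$, $s\in[t_i,2t_i)$ and the function $g$ in \eqref{scale}. The two integrals against $M_Y$ in that lemma equal $4^iV_i$ and $4^ib_i$. Writing $\|\cdot\|$ for the conditional $L^2$ norm, we obtain, for $|i-j|<K$,
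\[
\|Z_{u,i}\|^2\leq\frac C{nt_i^3}\,64^{j-i}4^{-|i-j|}\big(t_i4^ib_i+2^{-K/16}\big).
\]
For $|i-j|=K$, the same bound holds with the last bracket replaced by one. Now $t_i^{-1}\asymp K4^iV_j$ and $K2^{-K/16}\leq C/L$. In both cases, therefore,
\begin{equation}\label{Z}
\|Z_{u,i}\|\leq C\,8^jV_j\,2^{-|i-j|/2}K\sqrt{\frac{b_i+1/L}n}.
\end{equation}

The bracket in $E_{u,i}$ has the same conditional mean as
\[
\omega_i(\Delta)\big(1+\Delta(\tP_i-\Psi)-e^{\Delta(\tP_i-\Psi)}\big).
\]
This mean has modulus at most $Ct_i|\zeta|^2e_i$. The conditional standard deviation of the bracket is at most $C(nt_i)^{-1/2}|\zeta|e_i$. Both $2^i/u$ and $t_iu^2$ lie between $2^{-CK}$ and $2^{CK}$. So \eqref{zeta} and \eqref{gamma} give
\begin{equation}\label{E}
\E\big[|E_{u,i}|\,1_{\{u\in\UU\}}\big]\leq2^{CK}u^4/n .
\end{equation}

Let $\sigma:=u^2/L^2$. The estimator $\widehat G(u)$ is a Lipschitz function of $\sum_i\widehat A_{u,i}$ with constant $1/\sigma$. Removing the $E_{u,i}$ thus changes it by at most $\sum_i|E_{u,i}|/\sigma$. After their removal, put $\epsilon(u):=\sum_iZ_{u,i}+\ii\im\zeta(u)$. By \eqref{good}, the maximum in $\widehat\Psi$ moves $\Psi+\epsilon$ by at most $|\epsilon|1_{\{|\epsilon|>\sigma\}}\leq|\epsilon|^2/\sigma$. Taylor's formula on $\{\re z\geq\sigma\}$ now gives
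\[
\Big|\widehat G(u)-G(u)-\frac{\epsilon(u)}{q+\Psi(u)}\Big|\leq\frac1\sigma\sum_i|E_{u,i}|+\frac{2|\epsilon(u)|^2}{\sigma^2}.
\]
By \eqref{zeta}, \eqref{Z} and \eqref{E}, the right side times $1_{\{u\in\UU\}}$ has expectation at most $2^{C_3K}u^2/n$, where $C_3$ does not depend on $C_0$. Fix $C_0\geq C_3$. Since $\UU\subset[1,2^{-C_0K}\sqrt n]$, this remainder contributes $O_\p(n^{-1/2})$ to \eqref{err}.

\subsection{The linear terms}
The $Z_{u,i}$ contribute $\sum_iS_i$ to \eqref{err}, where
\[
S_i:=\sum_{j\in\widehat\GG,\ |i-j|\leq K}\int_{2^j}^{2^{j+1}}\re\Big[\frac{w(u)}{q+\Psi(u)}\Big]Z_{u,i}\,\diff u .
\]
By \eqref{good} and \eqref{Z}, $\|S_i\|\leq CK\sqrt{(b_i+1/L)/n}$. The $S_i$ are conditionally centered. Two of them are orthogonal whenever their windows $[t_i,2t_i)$ are disjoint.

Every $i$ within distance $K$ of $\GG$ satisfies $4^{i+1}V_{i+1}\geq2\cdot4^{i-1}V_{i-1}$. Since $4^iV_i$ is nondecreasing, each window that is used meets only a bounded number of the others. There are at most $L$ windows, and hence
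\[
\Big\|\sum_iS_i\Big\|^2\leq\frac{CK^2}n\sum_i\Big(b_i+\frac1L\Big)\leq\frac{CK^2}n .
\]

It remains to treat $\ii\im\zeta$. For $j\in\GG$ and $u\in[2^j,2^{j+1})$, its contribution to the integrand in \eqref{err} is at most
\[
\Big(|\im w|+|w|\frac{|\im\Psi|}{|q+\Psi|}\Big)\frac{|\zeta|}{|q+\Psi|}.
\]
By \eqref{good}, the last ratio is at most $C(\ell\wedge1)+CL^21_{\{\ell>1\}}$. This has expectation at most $Cu/\sqrt n$, because $u\leq2^{-K}\sqrt n$. Also $|\im w|\leq Cu^{-3}$, and \eqref{kol} gives
\[
|\im\Psi(u)|\leq u+Cu^2d_j,\qquad d_j:=\int\big(|2^jx|\wedge|2^jx|^{-1}\big)M(\diff x).
\]
The expected total is therefore at most $Cn^{-1/2}\sum_{j\in\GG}(2^{-j}+d_j)/V_j$. The terms $2^{-j}/V_j$ have bounded sum, since $j\geq2K$.

For the other terms, group the $j\in\GG$ by the dyadic interval containing $V_j$. There are $O(K)$ groups, since $V_j\geq1/(2L)$. If $j_0$ is the first member of a group, then $\sum_{j\geq j_0}d_j\leq CW_{j_0}\leq CV_{j_0}$ by \eqref{W}. So each group adds at most $C$ to $\sum_jd_j/V_j$.

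All contributions to \eqref{err} are thus $O_\p(K/\sqrt n)$. This proves Proposition \ref{p:poi}.\qed

\section{Lower bounds}\label{s:low}

We compare two processes $X^0,X^1\in\LL$. If the two laws of the sample are at total variation distance less than $1/2$, then $\RR_n\geq|m_\theta^0-m_\theta^1|/2$. Our processes are symmetric, with exponents $\Psi_1\leq\Psi_0$. For such a pair, Lemma \ref{l:BD} and \eqref{basic} give
\begin{equation}\label{sep}
m_\theta^0-m_\theta^1=\int_0^\infty\log\frac{q+\Psi_0(u)}{q+\Psi_1(u)}\frac{\diff u}{\pi(u^2+\theta^2)}
\geq c\int_1^\infty\frac{\Psi_0(u)-\Psi_1(u)}{u^4}\,\diff u .
\end{equation}

\subsection{Arbitrary spacings}

\begin{proposition}\label{p:lowgen}
There is $c>0$, depending only on $q$ and $\theta$, such that the following holds for every law of $\Delta$. If $p\geq1$ and $n\E e^{-p\Delta}\leq c$, then $\RR_n\geq cp^{-1/2}$.
\end{proposition}

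\begin{proof}
Choose an even probability density $f$ whose characteristic function $\varphi$ is smooth, nonnegative and supported in $[-1,1]$. A normalized self-convolution of an even bump function gives such a $\varphi$. For $s\in[0,1]$, let $Y^s$ be centered, with Gaussian variance $1/2$ and L\'evy density $c_1f(x)(1+s\cos3x)$. For small $c_1$, these processes belong to $\LL$. So do $X^s(t):=Y^s(U^2t)/U$, where now $U:=\sqrt{2p}$. For $u>0$,
\[
\Psi_0(u)-\Psi_1(u)=\tfrac12c_1U^2\varphi(u/U-3).
\]
Thus \eqref{sep} gives $m^0_\theta-m^1_\theta\geq c/U$.

Let $P_t^s$ be the density of $Y^s(t)$, and put $\chi(x):=c_1f(x)\cos3x$. Since $\int\chi=0$, we have $\partial_sP_t^s=t\,\chi*P_t^s$. Write $g_\tau$ for the $N(0,\tau)$ density. Then $P_t^s$ has $g_{t/2}$ as a convolution factor. The $L^1$ norm of a function is at most a constant times the sum of the $L^2$ norms of its Fourier transform and of the derivative of that transform. The transform of $\chi$ is supported in $2\leq|u|\leq4$. Therefore
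\[
\|P_t^1-P_t^0\|_1\leq t\|\chi*g_{t/2}\|_1\leq Ct(1+t)e^{-t}\leq Ce^{-t/2}.
\]
The laws of the two samples are hence within $Cn\E e^{-p\Delta}$ in total variation.
\end{proof}

\subsection{Poissonian spacings}

\begin{proposition}\label{p:lowpoi}
If $\Delta$ is exponential, then $\RR_n\geq cn^{-1/2}\log L$.
\end{proposition}

\begin{proof}
Put $\kappa:=\log L$, $a:=n^{-1/4}$ and $\varepsilon:=c_1\kappa/(L\sqrt n)$, where $c_1\in(0,1)$ will be small. Let $X^0$ and $X^1$ be centered, with
\[
M_0:=\tfrac12\delta_0+1_{\{a<|x|<1\}}\frac{\diff x}{L|x|},\qquad
M_1:=M_0+\varepsilon1_{\{a<|x|<1\}}\frac{\diff x}{x^2}-2\varepsilon(a^{-1}-1)\delta_0 .
\]
Both are probability measures, since $\varepsilon/a\to0$. We have
\[
\Psi_0(u)-\Psi_1(u)=2\varepsilon\int_a^1\Big(\cos ux-1+\frac{u^2x^2}2\Big)\frac{\diff x}{x^4}\geq0 .
\]
For $2\leq u\leq1/a$, the range $1/u\leq x\leq2/u$ shows that this is at least $c\varepsilon u^3$. By \eqref{sep},
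\begin{equation}\label{sep2}
m_\theta^0-m_\theta^1\geq c\varepsilon L=cc_1\kappa/\sqrt n .
\end{equation}

Let $H^2(P,P'):=\int(\sqrt{\diff P}-\sqrt{\diff P'})^2$. This quantity is subadditive over products and does not increase under measurable maps. Fix $t>0$ and put $R:=\sqrt{\kappa t}/4$. Split $X^0(t)$ into three independent parts:
\begin{enumerate}
\item[(i)] the jumps larger than $R$ in modulus;
\item[(ii)] a Brownian part with variance $1/4$ per unit time;
\item[(iii)] another such Brownian part, plus the remaining jumps.
\end{enumerate}
Split $X^1(t)$ in the same way. Subtract the variance of its extra large jumps from the Brownian part (ii), and that of its extra small jumps from the Brownian part in (iii). All these Brownian variances remain at least $1/8$.

For (i), the squared Hellinger distance between Poisson random measures is at most that between their intensities. Hence
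\[
H^2_{\rm(i)}\leq t\int_{|x|>R\vee a}\frac{(\varepsilon x^{-4})^2}{L^{-1}|x|^{-3}}\,\diff x\leq\frac{\varepsilon^2Lt}{(R\vee a)^4}.
\]
For (ii), the variances per unit time differ by at most $2\varepsilon/(R\vee a)$. Hence $H^2_{\rm(ii)}\leq C\varepsilon^2/(R\vee a)^2$.

For (iii), the two laws agree if $R\leq a$. Otherwise, interpolate their exponents linearly in $s\in[0,1]$. The interpolating density is $P_s=g_\tau*\pi_s$, where $\tau=\tau(s)\geq t/8$ and $\pi_s$ is a compound Poisson law. Moreover, $\partial_sP_s=\chi_s*\pi_s$, where
\[
\chi_s:=t\varepsilon\int_{a<|x|<R\wedge1}\Big[\frac{g_\tau(\cdot-x)+g_\tau(\cdot+x)}2-g_\tau-\frac{x^2}2g_\tau''\Big]\frac{\diff x}{x^4}.
\]
Expansion in Hermite polynomials shows that the squared norm of the bracket in $L^2(\diff y/g_\tau(y))$ is
\[
\sum_{d\geq4,\ d\text{ even}}\frac{(x^2/\tau)^d}{d!}\leq(x^2/\tau)^4e^{x^2/\tau}\leq(x^2/\tau)^4\sqrt L .
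\]
The Cauchy--Schwarz and Minkowski inequalities now give
\[
\int\frac{(\partial_sP_s)^2}{P_s}\leq\int\frac{\chi_s^2}{g_\tau}\leq\frac{C\varepsilon^2R^2\sqrt L}{t^2}\leq\frac{C\varepsilon^2\kappa\sqrt L}t .
\]
Integrating $\partial_s\sqrt{P_s}$ over $s$ gives the same bound for $H^2_{\rm(iii)}$.

Let $t_0:=16a^2/\kappa$, the time at which $R=a$. Since $\kappa^3\leq C\sqrt L$, the three bounds sum to at most $C\varepsilon^2L\kappa^{-2}/(t\vee t_0)$. The law of $\Delta$ is the same under both hypotheses. So the squared Hellinger distance between the two samples is at most
\[
Cn\varepsilon^2L\kappa^{-2}\,\E\frac1{\Delta\vee t_0}\leq Cn\varepsilon^2L^2\kappa^{-2}=Cc_1^2 .
\]
For small $c_1$ the total variation distance is below $1/2$, and \eqref{sep2} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
The upper bounds are Propositions \ref{p:per}, \ref{p:erl} and \ref{p:poi}. For the lower bounds in (1) and (2), use Proposition \ref{p:lowgen} with $p=C\log n$ and $p=Cn^{1/k}$, respectively. The lower bound in (3) is Proposition \ref{p:lowpoi}.
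\end{proof}

\section{General rewards and the estimated index policy}\label{s:gen}

Let $\Delta$ be exponential with rate $\lambda$, and put $a(t):=e^{-qt}(1-e^{-\alpha t})/(\lambda t)$. The observation times have mean measure $\lambda\,\diff t$. Thus \eqref{nu} can be written as
\[
\nu_\alpha(\diff x)=\sum_{l\geq1}\E[a(T_l);X(T_l)\in\diff x],\qquad x>0 .
\]
We estimate the $l$th term from disjoint blocks of $l$ observations. Let $\widehat\nu_\alpha$ be the restriction to $(0,\infty)$ of
\[
\sum_{l=1}^n\frac1{\lfloor n/l\rfloor}\sum_{i=1}^{\lfloor n/l\rfloor}a(T_{il}-T_{(i-1)l})\,\delta_{X(T_{il})-X(T_{(i-1)l})},
\]
and let $\widehat\mu_\alpha$ be the compound Poisson law with L\'evy measure $\widehat\nu_\alpha$.

\begin{proof}[Proof of Theorem \ref{t:gen}]
(1) Couple $\mu_\alpha$ and $\widehat\mu_\alpha$ by applying the inverse tail functions of their L\'evy measures to the points of one unit-rate Poisson process, and summing. This gives
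\[
\sup_{r,x}|\widehat\Gamma_\alpha(x)-\Gamma_\alpha(x)|\leq\int_0^\infty|\widehat\nu_\alpha(x,\infty)-\nu_\alpha(x,\infty)|\,\diff x .
\]
Write $a(T_l)1_{\{X(T_l)>x\}}=F_l(x)+F_l^*(x)$, where $F_l$ is the part on $\{T_l\geq1/n,\ 1/n\leq x\leq n\}$. By \eqref{basic},
\[
\sum_l\int_0^\infty\E F_l^*(x)\,\diff x\leq\int_0^{1/n}\frac{\E|X(t)|}t\diff t
+\frac1n\int_{1/n}^\infty\frac{e^{-qt}}t\big(1+\E X(t)^2\big)\diff t\leq\frac C{\sqrt n}.
\]
So these parts and their empirical versions contribute $O(n^{-1/2})$ in expectation. Next, with $\varrho:=\lambda/(\lambda+2q)$,
\[
\int_0^\infty x\,\E F_l(x)^2\diff x\leq C\E\big[e^{-2q(T_l-T_1)}(1+n\wedge T_1^{-1})\big]\leq C\varrho^lL .
\]
The Cauchy--Schwarz inequality on $[1/n,n]$ gives $\int(\E F_l(x)^2)^{1/2}\diff x\leq C\varrho^{l/2}L$. The mean absolute error in estimating $\E F_l(x)$ is at most $(2l/n)^{1/2}(\E F_l(x)^2)^{1/2}$. This remains true for $l>n$, where the estimate is zero. Summing over $l$ proves (1).

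(2) Represent discounting by giving each arm an independent exponential lifetime of rate $q$, which runs only while the arm is active. The normalized reward is then the expected last payoff before the first death.

Consider the states at which arm $j$ would be selected if it were played until its death. Let $I^j$ be the smallest of them and $Y^j$ the last. By the Wiener--Hopf factorization for killed random walks, $Y^j-I^j$ is independent of $I^j$ and has law $\mu_\alpha^j$; see \cite[Section 3]{NPYZ}.

Let $j^*$ be the lowest label maximizing $\widehat\Gamma_\alpha^j(I^j)$. The estimated indices are increasing functions of the state. While arm $j^*$ is alive, no other arm $j$ is therefore selected in state $I^j$. Hence $j^*$ dies first. Given the training data, the normalized reward is
\[
\E\,r^{j^*}(Y^{j^*})=\E\,\Gamma_\alpha^{j^*}(I^{j^*})\geq\E\max_j\Gamma_\alpha^j(I^j)-2\max_j\sup_x|\widehat\Gamma_\alpha^j(x)-\Gamma_\alpha^j(x)| .
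\]
The same argument with the true indices shows that $\E\max_j\Gamma_\alpha^j(I^j)$ is the normalized reward of the Gittins policy, which is optimal. Now apply (1).
\end{proof}

\section{Concluding remarks}\label{s:con}

The limit theorems of \cite{PY,NPYZ} reach the continuous-time index by letting the Poisson rate grow. Theorem \ref{t:main} shows that data at one fixed Poisson rate already determine it at an almost parametric rate, for linear and concave exponential rewards. Adding Erlang phases makes the spacings more regular and strictly worsens this rate. Three questions remain open.

First, for the error taken uniformly over Lipschitz rewards, our bounds at $\alpha=\infty$ are $n^{-1/2}\log\log n$ from below and $n^{-1/2}\log n$ from above. We have not closed this gap.

Second, our lower bounds use a Gaussian part together with jumps in both directions. They do not apply to smaller classes such as spectrally one-sided or pure jump processes.

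Third, the policy of Theorem \ref{t:gen} is trained before play begins. We have not studied the case in which the arms are learned and played at the same time.

\end{document}
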